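# Swendsen-Wang Updates on Exact Boltzmann Machines Match Metropolis-Hastings Algorithms up to Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Ising model can be written exactly as a Boltzmann machine in many ways. We ask how fast the Swendsen-Wang algorithm becomes when this freedom is fully used. Take a model and a Metropolis-Hastings algorithm for it, both of size at most $n$, where size includes the total coupling strength and the number of gates per step. We construct an exact deep Boltzmann machine with $\mathrm{poly}(n)$ spins, and with two-spin couplings and fields bounded by one. On this machine, the unmodified Swendsen-Wang algorithm has relaxation time at most $\mathrm{poly}(n)$ times that of the given algorithm. The key is a nearly critical ferromagnet through which opposite couplings cancel before they form clusters. In particular, zero-field planar spin glasses and permutation-invariant many-spin models have machines with polynomial relaxation time. For a bare three-spin interaction of amplitude $M$, the relaxation time drops from exponential in $|M|$, which we prove for every machine of fixed size, to polynomial.

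## I. Introduction

Boltzmann machines (BMs) describe complicated distributions by two-spin interactions among physical and auxiliary spins, and their expressive power has been studied in detail [1, 2]. Yoshioka, Akagi, and Katsura [3] used it for Monte Carlo simulation. They mapped any generalized Ising model exactly to a BM with two hidden layers, ran the Swendsen-Wang (SW) algorithm [4] on the result, and observed a speedup on the Kagomé lattice. They also noted that the mapping is not unique, and left open which transformation is best for simulation.

There are reasons to expect little from this freedom. The SW algorithm mixes in polynomial time on ferromagnets with fields of one sign [5, 6], but many-spin interactions generally lead to frustration and to fields of both signs. Fields tend to freeze large clusters [7], and frustration has resisted even generalized cluster rules [8, 9]. The closest positive result is due to Wang [10], who showed that BMs encompass the cluster framework of Kandel and Domany [11]. His machines contain three-spin terms, by which a hidden spin switches a bond on and off, and they use an update adapted to these terms. A pairwise machine has no evident switch, because the SW rule opens every satisfied edge independently of all the others.

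In this work, we build such a switch from two-spin interactions. We then show that the choice of an exact BM is as powerful, up to a polynomial factor, as the choice of a Metropolis-Hastings algorithm. Precisely, let the model and one step of the algorithm have size at most $n$, as defined in Sec. II. Then some exact BM with the architecture of Ref. [3] has $\mathrm{poly}(n)$ spins and SW relaxation time at most $\mathrm{poly}(n)$ times that of the algorithm. The algorithm need not involve clusters; it may, for example, solve linear equations or evaluate determinants. The polynomial has a large degree, so the result removes exponential barriers but gives no useful bound on dynamical critical exponents.

The paper is arranged as follows. Section II introduces the switch, uses it to represent a local Boltzmann factor, and writes an algorithm as a product of such factors. Section III proves the main theorem, gives examples, and proves a lower bound for small machines. Section IV discusses the scope of the results. Appendices A and B contain two estimates used in the construction.

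## II. Transformation of Boltzmann Factors with Controlled Bonds

We first fix the definitions. A generalized Ising model on $N$ visible spins is

$$\pi(\sigma)\propto\exp\Big(\sum_{C}M_C\,\sigma_C\Big),\qquad \sigma_C=\prod_{i\in C}\sigma_i, \tag{1}$$

where the cells $C$ are nonempty and the temperature is absorbed in $M_C$. It has *size at most* $n$ if $N\le n$ and $\sum_C(|C|+|M_C|)\le n$. We take $n\ge3$, and $\mathrm{poly}(n)$ denotes a quantity bounded by a fixed power of $n$. The symbol $\Delta$ denotes a positive factor independent of the spins.

A BM is a distribution

$$\mu(x)\propto\exp\Big(\sum_{e=uv}W_e\,x_ux_v\Big), \tag{2}$$

in which fields are written as edges to a ghost spin $x_0=+1$. It is *exact* if its visible marginal is $\pi$. A deep BM (DBM) has a hidden and a deep layer, and every coupling joins a hidden spin to a visible or deep spin.

An SW step opens each satisfied edge, meaning one with $W_ex_ux_v>0$, with probability $1-e^{-2|W_e|}$. It then flips each cluster not containing the ghost with probability $1/2$. Let $\omega$ be the set of open edges. The joint weight of $(x,\omega)$ is [12]

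$$\prod_{e\notin\omega}e^{-|W_e|}\prod_{e\in\omega}2\sinh|W_e| \tag{3}$$

if $x$ satisfies every open edge, and zero otherwise. The Dirichlet form and the relaxation time are

$$\mathcal E(f)=\mathbb E\operatorname{Var}(f\mid\omega),\qquad \tau=\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)}. \tag{4}$$

The other version of the update in Ref. [3] omits the ghost edges and orients each cluster according to its Zeeman energy. It conditions on only part of $\omega$, so its Dirichlet form is at least $\mathcal E$. Upper bounds on $\tau$ therefore hold for both versions.

The *strength* of a spin is the sum of $|W_e|$ over its edges. In every configuration, a spin of strength $S$ is isolated with probability at least $e^{-2S}$. A distribution has *Poincaré constant* $R$ if

$$\operatorname{Var}f\le R\sum_i\mathbb E(\nabla_if)^2\quad\text{for all }f, \tag{5}$$

where $\nabla_if$ is the change of $f$ when spin $i$ is flipped. A product of distributions with constant $R$ again has constant $R$.

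### A. Transformation techniques

Two familiar operations preserve both the marginal of the old spins and the law of the connections among them. The first splits an edge into parallel edges of the same sign. The second is the decoration-iteration transformation (DIT),

$$e^{Wxx'}=\Delta\sum_{s=\pm1}e^{W'(x+\operatorname{sgn}(W)x')s},\qquad\cosh2W'=e^{2|W|}. \tag{6}$$

If the old edge is unsatisfied, the two new edges are never both open. If it is satisfied, both are open with probability

$$\frac{e^{2W'}}{2\cosh 2W'}\,(1-e^{-2W'})^2=1-e^{-2|W|}.$$

We need a third operation that does change the connections. The interaction $K(a+b)x/2$ vanishes when $a=-b$, yet one of its two edges is then satisfied and may open. We want the bond to vanish together with the interaction.

Let $X$ and $Y$ be linear combinations of two disjoint sets of spins, each with coefficients whose absolute values sum to one. For a large integer $t$ and $|K|\le\sqrt t$, set

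$$B=t^{19},\quad\delta=t^{-7},\quad h=t^{-12},\quad\chi=\frac{B(1+\delta)}{\delta},\quad\kappa=\frac{K}{\chi h}.$$

The *mediator* for $KXY$ consists of new spins $s_1,\dots,s_B$ with the log-weight

$$\frac1{(1+\delta)B}\sum_{i<j}s_is_j+(hX+\kappa Y)\sum_is_i-\frac{\chi h^2}{2}X^2 . \tag{7}$$

Up to a constant, this contains only two-spin terms.

**Lemma 1.** *Tracing out the $s_i$ gives $\Delta\exp[KXY+O(1/t)]$. Given any values of the other spins for which $X=0$, the open edges of the mediator join a spin of $X$ to a spin of $Y$ with probability $O(|K|/t)$.*

The proof is in Appendix A, and the mechanism is as follows. When $X=1$, the mediator acquires a magnetization of about $h/\delta=t^{-5}$, which transmits the interaction. When $X=0$, its bonds form a nearly critical random graph, of which only a fraction $O(\sqrt h)=O(t^{-6})$ is attached to $X$. The use of a Curie-Weiss block as a continuous variable goes back to Simon and Griffiths [13]. What we exploit is the gap between these two scales.

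### B. Local factor as Boltzmann machine

Let $\phi$ be a positive function of *terminal* spins $z_1,\dots,z_k$, and count the ghost $z_0$ as a terminal too. Let $\vartheta$ be an involution of $\{\pm1\}^k$, and let $D(z)$ be the set of spins that it changes at $z$. In this subsection, implicit constants depend only on $k$.

**Lemma 2.** *Suppose $\varepsilon\le\phi\le1$, with $\varepsilon\le1/2$. There is a BM with $\varepsilon^{-O(1)}$ inner spins and edges, in which every edge has an inner endpoint and every inner spin has strength $O(\ln\varepsilon^{-1})$, such that:*

*(a) Tracing out the inner spins gives exactly $\Delta\phi(z)$.*

*(b) Given $z$, no open path joins $D(z)$ to the other terminals with probability at least $(1-\varepsilon)\min\{1,\phi(\vartheta z)/\phi(z)\}$.*

*(c) Given $z$, no two terminals are joined with probability at least $(1-\varepsilon)\min\phi/\max\phi$.*

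*(d) The inner spins divide into chain spins and light spins. The law of the light spins given all others, and the marginal law of the chain spins given $z$, have Poincaré constants $\varepsilon^{-O(1)}$.*

*Proof.* We take $t=\lceil\varepsilon^{-C}\rceil$, with $C$ sufficiently large.

*Step 1: Labels.* Following the idea of Ref. [11], write $\phi=\sum_\lambda w_\lambda\mathbf 1_\lambda$, with $0\le w_\lambda\le1$, using three kinds of sets $\lambda$.

- The whole cube has weight $\min\phi$.
- Each two-point orbit $\{z,\vartheta z\}$ has weight $\min\{\phi(z),\phi(\vartheta z)\}-\min\phi$.
- Each single point carries the remaining weight.

Each label is the solution set of constraints $z_u=\eta z_v$, with $\eta=\pm1$. The cube needs no constraints. For an orbit, tie the spins of $D(z)$ to each other and the remaining spins to the ghost. For a point, tie every spin to the ghost. There are $O(1)$ labels. Discard those with $w_\lambda<1/t$.

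*Step 2: Switches.* Give each label a selector spin $c_\lambda$, put $\hat c_\lambda=(1+c_\lambda)/2$, and include the weight

$$t^{-(\sum_\lambda\hat c_\lambda-1)^2}\prod_\lambda w_\lambda^{\hat c_\lambda}. \tag{8}$$

For each constraint $z_u=\eta z_v$ of $\lambda$, add a *switch* made of two spins $a,b$. With $X_\pm=(a\pm b)/2$, its weight is

$$t^{\,2(1-\hat c_\lambda)(X_+-1)\,+\,X_-(z_u+\eta z_v)/2\,-\,\hat c_\lambda}. \tag{9}$$

If $\hat c_\lambda=0$, exactly one switch state has weight one, and it has $X_-=0$. If $\hat c_\lambda=1$ and the constraint holds, exactly one state has weight one, and it has $X_+=0$. In every other case the weight is at most $1/t$.

Thus each retained label containing $z$ has one *good* configuration, of weight $w_\lambda$, in which that label alone is selected. All other configurations have total weight $O(1/t)$.

*Step 3: Chains and mediators.* A switch enters the logarithm of Eq. (9) through four terms,

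$$(\ln t)\big[X_+z_0-X_+c_\lambda+\tfrac12X_-z_u+\tfrac\eta2X_-z_v\big]. \tag{10}$$

Replace every selector and switch spin by an open ferromagnetic chain of $\ell=t^7$ spins with coupling $J$. In Eq. (10), replace each such spin by its chain average, and realize each of the four terms by a mediator with $X=X_\pm$. The remaining terms are fields and couplings of selectors. Attach them to the first spins of the selector chains.

By Lemma 1, tracing out the mediators restores the intended weight within a factor $1+O(1/t)$. Apart from the chain couplings, the log-weight is bounded in absolute value by $C_1\ln t$, where $C_1=O(1)$. Normalize an aligned chain to have weight one. Configurations with a broken chain then have total weight $O(t^{7+C_1}e^{-2J})$, which is $O(1/t)$ for $J=(4+C_1/2)\ln t$.

The trace is therefore $\Phi(z)=\Delta[\phi(z)+O(1/t)]$. Given $z\in\lambda$, the good configuration of $\lambda$ has probability

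$$w_\lambda/\phi(z)+O\big(1/(\varepsilon t)\big). \tag{11}$$

A mediator spin has strength at most three. A chain spin has strength $O(\ln t)$, because $Bh/\ell$, $B|\kappa|/\ell$, and $\chi h^2/\ell$ are all at most one.

*Step 4: Exactness.* Expand $\ln(\phi/\Phi)=\mathrm{const}+\sum_AM'_Az_A$. By adjoining the ghost when needed, we may assume that every $A$ has even size $p\le k+1$. The amplitudes are $O(1/(\varepsilon t))$.

For each $A$, choose a sign $\varsigma$. Add one spin for every $\eta\in\{\pm1\}^A$ with $\prod_i\eta_i=\varsigma$, and couple it to $z_i$ by $\gamma\eta_i$. Tracing out these spins gives $\Delta\exp[\varsigma G(\gamma)z_A]$, where

$$G(\gamma)=\frac12\sum_{\eta\in\{\pm1\}^p}\Big(\prod_i\eta_i\Big)\ln\cosh\Big(\gamma\sum_i\eta_i\Big)=2^{p-1}\tanh^{(p-1)}(0)\,\gamma^p+O(\gamma^{p+2}).$$

The odd derivatives of $\tanh$ do not vanish at zero. Hence $\varsigma G(\gamma)=M'_A$ has a solution with $\gamma=O((\varepsilon t)^{-1/(k+1)})$. This proves (a). These correction spins and the mediator spins are the light spins.

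*Step 5: Connections.* Fix $z$ and the good configuration of $\lambda$. Except with probability $O((\varepsilon t)^{-1/(k+1)}+t^{-1}\ln t)$, no correction edge is open and no mediator with $X=0$ joins its two sides.

On this event, a switch of $\lambda$ can connect only to its own terminals $z_u,z_v$. Any other switch can connect only to its selector and the ghost. The selectors have no direct edge to any terminal except the ghost. Terminals are thus joined only along the constraints of $\lambda$.

The cube label joins no terminals, which gives (c). Neither the cube nor the orbit of $z$ joins $D(z)$ to its complement, and their weights sum to $\min\{\phi(z),\phi(\vartheta z)\}$. This gives (b), which is trivial if $\vartheta z=z$. In both cases the leading probability is at least $\varepsilon$, while all errors, including discarded labels, total at most $\varepsilon^2$ for large $C$. Part (d) is proved in Appendix B. ∎

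### C. Metropolis-Hastings algorithm as local factors

We use the involutive formulation of the Metropolis-Hastings rule [14]. An *algorithm of size at most $n$* takes the following step from $\sigma$.

1. Draw at most $n$ bits $u_1,u_2,\dots$ in order. The law of each depends on at most two of the spins and earlier bits. Every conditional probability is zero or at least $1/n$, so deterministic gates are allowed.
2. From $\xi=(\sigma,u)$, compute $\theta\xi=(\sigma',u')$ by a Boolean circuit with at most $n$ two-input gates.
3. If $\theta\theta\xi=\xi$, accept $\sigma'$ with probability $\min\{1,\rho(\theta\xi)/\rho(\xi)\}$. Here $\rho$ is the law of $\xi$ when $\sigma\sim\pi$. Otherwise stay at $\sigma$.

Put $\Omega=\{\xi:\theta\theta\xi=\xi,\ \rho(\xi)\rho(\theta\xi)>0\}$. The chain is reversible, with Dirichlet form

$$\mathcal E_{\rm A}(F)=\frac12\sum_{\xi\in\Omega}\min\{\rho(\xi),\rho(\theta\xi)\}\,[F(\sigma')-F(\sigma)]^2. \tag{12}$$

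Its relaxation time is $\tau_{\rm A}=\sup_F\operatorname{Var}F/\mathcal E_{\rm A}(F)\ge1/2$.

We now store the computation in auxiliary spins. The *spread* of a positive factor is the ratio of its maximum to its minimum.

**Lemma 3.** *For a model and an algorithm of size at most $n$, there is a distribution $\nu\propto\prod_a\phi_a$ with $\mathrm{poly}(n)$ spins and factors. Each factor has $O(1)$ arguments, spread $\mathrm{poly}(n)$, and an involution $\vartheta_a$ of its arguments. Moreover:*

*(a) The visible marginal is $\pi$.*

*(b) For each auxiliary spin, the spreads of the factors containing it have product $\mathrm{poly}(n)$.*

*(c) The auxiliary spins divide into parity spins and circuit spins. The law of the circuit spins given all others, and the marginal law of the parity spins given $\sigma$, have Poincaré constants $\mathrm{poly}(n)$.*

*(d) Each $\xi\in\Omega$ extends to a configuration $x(\xi)$. For $x=x(\xi)$ and $x'=x(\theta\xi)$, every $\vartheta_a$ maps the restriction of $x$ to that of $x'$, and*

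$$\nu(x)\prod_a\min\Big\{1,\frac{\phi_a(x')}{\phi_a(x)}\Big\}\ge\frac{e^{-8}}2\min\{\rho(\xi),\rho(\theta\xi)\}. \tag{13}$$

The product in Eq. (13) is a factorized Metropolis filter [15]. In general it is exponentially smaller than the usual acceptance probability, since it ignores cancellations between factors. We avoid this loss by sorting the energy.

*Proof.* Let $\alpha$ be a small inverse power of $n$, fixed in Step 4. Bits are encoded as spins throughout.

*Step 1: Parity spins.* Split the terms of Eq. (1) into at most $n$ terms with $|M|\le1$. For a term $M\sigma_{i_1}\cdots\sigma_{i_p}$, add spins $d_1,\dots,d_p$, put $d_0=1$, and use the factors

$$\tfrac12\big[1+(1-2\alpha)d_{j-1}\sigma_{i_j}d_j\big]\quad(1\le j\le p),\qquad 1+\frac{d_p\tanh M}{(1-2\alpha)^p}. \tag{14}$$

Their trace is $1+\sigma_C\tanh M\propto e^{M\sigma_C}$. The correct value of $d_j$ is $d_{j-1}\sigma_{i_j}$.

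*Step 2: Wires.* On the support of $\rho$, with correct parity spins, $\ln\rho=\mathrm{const}+\sum_bf_b$. There are at most $2n$ summands. Each is either $Md_p$ or the log conditional probability of a bit $u_j$, which we define as zero when that probability vanishes. Thus $f_b$ has at most three arguments and $|f_b|\le\ln n$. Define

$$E_{b,l}=\mathbf 1\{f_b+\ln n\ge l/n\},\qquad1\le l\le\lceil2n\ln n\rceil,$$

so that

$$0\le f_b+\ln n-\frac1n\sum_lE_{b,l}<\frac1n. \tag{15}$$

Form a circuit that draws $u$, computes $\theta\xi$, computes bits $e_{b,l}$ with correct values $E_{b,l}$, and sorts all these bits by a bubble-sort network. Call the sorted bits $e^*_l$. Insert copying gates so that each variable feeds $O(1)$ gates. We call $\sigma$, $d$, and all variables of this circuit *wires*. Every wire $y$ has a correct value $y(\xi)$, determined by $\xi$.

*Step 3: Markers.* Give every wire a *marker* $\bar y$, with correct value $y(\xi)y(\theta\xi)$. For $\sigma_i$ or $u_j$, this is the product of the wire and an output of $\theta$. Any other wire is a function $G(y_1,y_2,y_3)$ of earlier wires, and its marker is computed as

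$$\bar y=G(y_1,y_2,y_3)\,G(y_1\bar y_1,y_2\bar y_2,y_3\bar y_3).$$

Every use of a marker is served by its own copy, made by a binary tree.

Each factor in this proof also receives, as a dummy argument, a private copy of the marker of each wire in it. Its involution $\vartheta_a$ multiplies each wire by that copy and fixes the other arguments. The factors that copy markers contain no wires, so they require no further copies.

*Step 4: Clocks.* List all wires other than $\sigma,d$, and all markers and their copies, in order of computation as $v_1,\dots,v_T$. Here $T=\mathrm{poly}(n)$ does not depend on $\alpha$. Let $K_j$ be the intended conditional law of $v_j$ given its inputs. As in Brownian computation [16], we allow the computation to be done and undone one gate at a time. Add clock spins $g_j$, with $g_0=1$, and the factors

$$\tfrac12\big[1+(1-2\alpha)g_{j-1}g_j\big],\qquad\begin{cases}(1-\alpha)K_j+\alpha/2,&g_j=+1,\\ 1/2,&g_j=-1.\end{cases} \tag{16}$$

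The $v_j$ and $g_j$ are the circuit spins. These factors are normalized conditional probabilities, which proves (a).

Let $x(\xi)$ have all wires and markers correct and all clocks equal to $+1$. If $\rho(\xi)>0$, then $\nu(x(\xi))/\rho(\xi)=\exp[O(\alpha n(T+n^2))]$. Choose $\alpha n(T+n^2)$ below a sufficiently small absolute constant. The last factor of Eq. (14) is then bounded away from zero, and $\nu(x(\xi))\ge\rho(\xi)/2$.

For $\xi\in\Omega$, the markers agree in $x(\xi)$ and $x(\theta\xi)$, because $\theta\theta\xi=\xi$. Hence the $\vartheta_a$ act as stated in (d).

*Step 5: Redistribution of energy.* The following identity telescopes in every configuration, whether correct or not:

$$-\sum_{b,l}E_{b,l}+\sum_{b,l}(E_{b,l}-e_{b,l})+\sum_{\text{comparators}}(\text{inputs}-\text{outputs})+\sum_le^*_l=0. \tag{17}$$

Here $E_{b,l}$ is a function of the arguments of $f_b$, and $e_{b,l}$ is a stored bit. Divide Eq. (17) by $n$, exponentiate, and multiply it into $\nu$, which does not change $\nu$. Absorb $\exp(-\sum_lE_{b,l}/n)$ into the factor of Eq. (14) or (16) corresponding to $f_b$. Every other summand becomes a new factor.

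An auxiliary spin lies in $O(1)$ old factors, each of spread $\mathrm{poly}(n)$. It lies in $O(n\ln n)$ new factors, each of spread $e^{O(1/n)}$. This proves (b).

Now compare $x=x(\xi)$ and $x'=x(\theta\xi)$. Only two kinds of factors can change.

- The factors corresponding to the $f_b$ change in logarithm by at most $1/n+O(\alpha n)\le2/n$ each, by Eq. (15). Their absolute changes sum to at most four.
- The factors $\exp(e^*_l/n)$ all change in the same direction, since of two sorted bit strings one dominates the other. For these, the product of the minima equals the minimum of one and the product.

The product in Eq. (13) is therefore at least $e^{-8}\min\{1,\nu(x')/\nu(x)\}$, which proves (d). Part (c) is proved in Appendix B. ∎

## III. Monte Carlo Sampling on the Constructed Machine

### A. Relaxation time

**Theorem.** *Let a generalized Ising model and a Metropolis-Hastings algorithm for it both have size at most $n$. There is an exact DBM with $\mathrm{poly}(n)$ spins, and with all couplings and fields in $[-1,1]$, on which both versions of the SW algorithm satisfy*

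$$\tau\le\mathrm{poly}(n)\,\tau_{\rm A}.$$

*The polynomials do not depend on the model or the algorithm.*

*Proof.* Take $\nu$ from Lemma 3 and normalize each factor to have maximum one. Choose an inverse polynomial $\varepsilon$ below all their minima, such that $\varepsilon$ times the number of factors is at most $1/2$. Replace each factor by the machine of Lemma 2. Given the spins of $\nu$, the inner spins and bonds of different factors are independent.

Next split each edge into parallel edges with $|W|\le1/2$, and apply the DIT to every edge. The decorating spins form the hidden layer, and all other auxiliary spins form the deep layer. All couplings and fields are at most $\frac12\operatorname{arccosh}e<1$ in magnitude. The machine is exact and has polynomial size. By Sec. II A, our connection probabilities are unchanged.

The bound on $\tau$ rests on the following inequality. Let $U$ be a set of spins, and let $\Theta$ be an involution on some set of their configurations. Given such a configuration $x$, let $P(x)$ be the probability that no open path joins the spins changed by $\Theta$ to the rest of $U$ or to the ghost. Then, for any function $f$ of $U$,

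$$\sum_x\mu(x)P(x)\,[f(\Theta x)-f(x)]^2\le4\mathcal E(f). \tag{18}$$

To see this, flip all clusters meeting the changed spins when that event occurs, and do nothing otherwise. Since $\Theta$ changes the same spins at $x$ and at $\Theta x$, this is an involution of the joint spin-bond space. It fixes $\omega$, so it preserves the weight (3). The values of $f$ before and after the flip are both at $L^2$ distance $\sqrt{\mathcal E(f)}$ from $\mathbb E(f\mid\omega)$. The triangle inequality gives Eq. (18).

Let $U_0$ be the set of all spins other than the ghost. Obtain $U_1,\dots,U_6=\emptyset$ by removing, in turn, the decorating, light, chain, circuit, parity, and visible spins. Thus $U_3$ is the set of spins of $\nu$. We claim that every function $f$ of $U_j$ satisfies

$$\mathbb E\operatorname{Var}(f\mid U_{j+1})\le R_j\,\mathcal E(f), \tag{19}$$

with $R_0,\dots,R_4\le\mathrm{poly}(n)$ and $R_5=O(\tau_{\rm A})$.

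For $j\le4$, the removed spins have a polynomial conditional Poincaré constant. The decorating spins are conditionally independent, and the other cases are Lemmas 2(d) and 3(c). It remains to show that $\mathbb E(\nabla_if)^2\le\mathrm{poly}(n)\,\mathcal E(f)$ for each removed spin $i$. Apply Eq. (18) to the flip of $i$.

- For a decorating spin, take $U=U_0$. Then $P\ge e^{-4}$.
- For a light or chain spin, take $U=U_1$. Its strength before decoration is $O(\ln n)$, so $P\ge1/\mathrm{poly}(n)$.
- For a circuit or parity spin, take $U=U_3$. Lemmas 2(c) and 3(b) give $P\ge1/\mathrm{poly}(n)$.

For $j=5$, take $U=U_3$ and $\Theta x(\xi)=x(\theta\xi)$ for $\xi\in\Omega$. An open path from a changed spin to an unchanged one must make that passage within a single factor. Hence Lemma 2(b) and Eq. (13) give

$$\nu(x(\xi))\,P(x(\xi))\ge\tfrac14e^{-8}\min\{\rho(\xi),\rho(\theta\xi)\}.$$

By Eqs. (12) and (18), $\mathcal E_{\rm A}(F)\le8e^8\mathcal E(F)$ for every function $F$ of $\sigma$. This proves Eq. (19) with $R_5=8e^8\tau_{\rm A}$.

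Finally, for an arbitrary $f$, put $f_j=\mathbb E(f\mid U_j)$. Equation (19) says that $\|f_j-f_{j+1}\|_2^2\le R_j\mathcal E(f_j)$. Since $\sqrt{\mathcal E}$ is a seminorm bounded by the $L^2$ norm, we have $\sqrt{\mathcal E(f_{j+1})}\le(1+\sqrt{R_j})\sqrt{\mathcal E(f_j)}$. Therefore

$$\operatorname{Var}f=\sum_{j=0}^5\|f_j-f_{j+1}\|_2^2\le\sum_{j=0}^5R_j\prod_{i<j}(1+\sqrt{R_i})^2\,\mathcal E(f)\le\mathrm{poly}(n)\,\tau_{\rm A}\,\mathcal E(f).\qquad∎$$

The bound covers all observables, including those of the auxiliary spins. The SW operator is positive semidefinite and $\ln(1/\min\mu)\le\mathrm{poly}(n)$, so the mixing time from any initial state obeys a bound of the same form.

### B. Frustrated and many-spin models

**Corollary.** *A model of size at most $n$ has an exact DBM with $\mathrm{poly}(n)$ spins, couplings and fields in $[-1,1]$, and SW relaxation time $\mathrm{poly}(n)$ in each of the following cases:*

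*(i) Its cells are linearly independent over $\mathbb F_2$.*

*(ii) It is invariant under permutations of the spins.*

*(iii) It has only two-spin interactions, of arbitrary signs, on a planar graph, and no fields.*

*Proof.* We first check that the law of each variable, given the preceding ones, can be computed to accuracy $1/(8N)$ by a circuit of polynomial size.

In case (i), complete the products $\sigma_C$ to a basis of $N$ products and use these as the variables. They are independent. In case (ii), the conditional law depends only on the number of preceding spins and their sum, so it can be tabulated.

In case (iii), treat each component separately, and order its spins so that each initial segment is connected, as in Ref. [17]. After a gauge transformation, the fixed spins contract to one vertex, and the graph remains planar. The conditional probability is then a ratio of planar zero-field partition functions. After rounding the weights to $\mathrm{poly}(n)$ bits, these are computable in polynomial time [18].

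Now propose the variables in order. Mix each computed law with a fair coin of weight $1/(2N)$, and round to the nearest multiple of $1/(8N)$. The resulting probabilities are positive and at least $1-1/(2N)$ times the true ones. Hence the proposal law satisfies $q\ge\pi/2$.

To put this in the form of Sec. II C, use one bit for each possible rounded probability. That bit is random when its probability is selected and zero otherwise, and the proposed variable is the OR of these bits. The whole string $u$ is a circuit-computable function $u(\sigma')$ of the proposal. Set $\theta(\sigma,u(\sigma'))=(\sigma',u(\sigma))$. The weight in Eq. (12) is at least $\pi(\sigma)\pi(\sigma')/2$, so $\tau_{\rm A}\le2$ and the Theorem applies. ∎

Case (ii) includes the mean-field three-spin ferromagnet at its first-order transition, where single-spin flips must cross a free-energy barrier of order $N$. Case (iii) includes the two-dimensional $\pm J$ spin glass with free boundaries, for every realization of the disorder and down to temperatures that are inverse polynomial in $N$.

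### C. Bare $p$-spin interaction

Case (i) gives $\tau\le\mathrm{poly}(p+|M|)$ for the single interaction $\exp(M\sigma_1\cdots\sigma_p)$. No tuning of a machine of fixed size can achieve this.

**Proposition.** *Let $p\ge3$. On every exact BM for $\exp(M\sigma_1\cdots\sigma_p)$ with $m$ auxiliary spins, both versions of the SW algorithm have*

$$\tau\ge2^{-m-p}e^{|M|}.$$

*Proof.* Let $A$ be a set of spins containing exactly one of $\sigma_1,\sigma_2$. Let $w(A)$ be the sum of $|W_e|$ over the non-ghost edges leaving $A$. Deleting these edges changes the log marginal weight by at most $w(A)$. It also makes that weight factorize between the two sides, so the coefficient of $\sigma_1\cdots\sigma_p$ becomes zero. Hence $w(A)\ge|M|$.

Let $Q$ be the transition matrix, and let $x^A$ be $x$ with $A$ flipped. Each of these edges is satisfied in exactly one of $x$ and $x^A$, and must stay closed in a transition between them. By detailed balance,

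$$\mu(x)Q(x,x^A)=\sqrt{\mu(x)Q(x,x^A)\,\mu(x^A)Q(x^A,x)}\le\sqrt{\mu(x)\mu(x^A)}\;e^{-w(A)}.$$

The sum over $x$ is at most $e^{-|M|}$. The function $\sigma_1\sigma_2$ has variance one and changes only under these $2^{m+p-1}$ sets $A$. Its Dirichlet form is thus at most $2^{m+p}e^{-|M|}$. ∎

The three-spin machine of Ref. [3] has $m=4$. It therefore has $\tau\ge e^{|M|}/128$ for every choice of its virtual interactions. More generally, a relaxation time polynomial in $|M|$ requires $m=\Omega(|M|)$ at fixed $p$, while the Corollary shows that polynomially many auxiliary spins suffice.

## IV. Conclusion and Discussion

We have shown that the SW algorithm on a suitable exact DBM matches any Metropolis-Hastings algorithm of the form in Sec. II C, up to a factor polynomial in the size. The transformation of Ref. [3] can thus be improved exponentially without changing the layer structure or the update rule. Conversely, a superpolynomial lower bound valid for all exact machines of polynomial size would rule out every such algorithm of polynomial size and relaxation time. Frustration, many-spin interactions, or a first-order transition in the visible model cannot alone imply such a bound.

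The construction is an existence result and is not practical as it stands. A single mediator has $t^{19}$ spins, and we have not optimized any exponent. The machine depends on the algorithm and the temperature, has real parameters tuned exactly, and is not geometrically local. In particular, we obtain no improvement of the dynamical exponent of the Kagomé model. It remains open whether a switch can operate with only polylogarithmic overhead, which would make the method relevant to critical slowing down.

## Appendix A: Analysis of the mediator

We prove Lemma 1. Put $\zeta=hX+\kappa Y$. Since $|\kappa|\le|K|t^{-14}\le h$, we have $|\zeta|\le2h$. The Hubbard-Stratonovich transformation writes the trace of the first two terms of Eq. (7) as

$$\Delta\int d\psi\;e^{-B(1+\delta)(\psi-\zeta)^2/2}\cosh^B\psi=\Delta'\,e^{\chi\zeta^2/2}\;\mathbb E\,e^{-Bq(\Psi)}. \tag{A1}$$

Here $q(\psi)=\psi^2/2-\ln\cosh\psi$ lies in $[0,\psi^4/12]$. The variable $\Psi$ is Gaussian, with mean $\chi\zeta/B=O(t^{-5})$ and variance $1/(B\delta)=t^{-12}$. Thus $B\,\mathbb E\Psi^4=O(1/t)$, and the expectation in Eq. (A1) is $1-O(1/t)$. Moreover,

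$$\frac{\chi\zeta^2}2-\frac{\chi h^2X^2}2=KXY+\frac{K^2Y^2}{2\chi h^2}=KXY+O(1/t),$$

because $\chi h^2\ge t^2$. This proves the first assertion.

Now let $X=0$. The mean of $\Psi$ is $KYt^{-7}$, so $\mathbb E\Psi^2=O(t^{-12})$. The density of $\psi$ defined by Eq. (A1) is at most twice that of $\Psi$. Given $\psi$, the $s_i$ are independent with mean $\tanh\psi$. The magnetization $\bar s=|\sum_is_i|/B$ therefore satisfies

$$\mathbb E\,\bar s^2\le\mathbb E\,\psi^2+1/B=O(t^{-12}). \tag{A2}$$

Condition on all spins. The mediator spins of one sign form an Erdős–Rényi graph on $B'\le B(1+\bar s)/2$ vertices, with edge probability $p_0\le1-e^{-2/B}$. Mark a vertex if it has an open edge to a spin of $X$. The marks are independent, and for an upper bound we may raise their probability to $1-e^{-2h}$.

Let $r$ be the probability that the cluster of a given vertex $i$ contains a mark. This fails if $i$ is unmarked and has no open edge to a vertex that reaches a mark without using $i$. These are decreasing events of independent variables, so they are positively correlated by the Harris inequality [19]. Hence

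$$1-r\ge e^{-2h}(1-p_0r)^{B'}\ge e^{-2h}(1-p_0)^{rB'}\ge e^{-2h-(1+\bar s)r}.$$

Using $-\ln(1-r)\ge r+r^2/2$, we obtain $r^2/2\le2h+\bar sr$, and so $r\le2\bar s+2\sqrt h$. By Eq. (A2), this bound has mean $O(t^{-6})$.

Given the spins, a vertex has an open edge to $Y$ with probability at most $2|\kappa|$, independently of the other edges. A union bound over the vertices shows that $X$ and $Y$ are joined with probability at most $2B|\kappa|\cdot O(t^{-6})=O(|K|/t)$. ∎

## Appendix B: Poincaré constants of the auxiliary spins

We use a form of the canonical path argument [20]. Suppose a random sequence $x^0,\dots,x^L$ changes at most one spin per step, $x^0$ has the distribution in question, and $x^L$ is independent of $x^0$. Suppose also that the law of every $x^j$ is at most $R$ times that distribution. Then

$$\operatorname{Var}f\le\mathbb E[f(x^0)-f(x^L)]^2\le L\sum_{j<L}\mathbb E[f(x^{j+1})-f(x^j)]^2\le L^2R\sum_i\mathbb E(\nabla_if)^2. \tag{B1}$$

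*Chain spins.* Order the spins chain by chain. Take two independent samples, and replace the spins of the first by those of the second in this order. After $j$ steps, the law is the product of the marginals on the first $j$ spins and on the rest. The part of the log-weight that couples these two sets is $O(\ln t)$, since it consists of at most one chain edge and the bounded terms in Step 3 of Lemma 2. Thus Eq. (B1) holds with $R=t^{O(1)}$.

*Light spins.* Given the other spins, the correction spins and the different mediators are independent. Each mediator is an Ising model in a field, with $\sum_j|W_{ij}|\le\beta=1/(1+\delta)<1$ at every site. Under this condition, Dobrushin's criterion gives $\operatorname{Var}f\le(1-\beta)^{-1}\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance conditional on all spins but $i$ [21]. The Poincaré constant is therefore $O(t^7)$. This completes Lemma 2(d).

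*Parity spins.* Given $\sigma$, these form independent chains whose nearest-neighbor factors have spread at most $1/\alpha$. The argument for chain spins applies with $R=\mathrm{poly}(n)$.

*Circuit spins.* Fix $\sigma$ and $d$, and start from a sample. For $j=T,T-1,\dots,1$, set $g_j=-1$ and then replace $v_j$ by a fresh fair bit. The final state is independent of the initial one. By Eq. (16), the law after index $j$ has been processed has density

$$\frac{\mathbf 1\{g_j=\dots=g_T=-1\}}{\nu(g_j=\dots=g_T=-1\mid g_{j-1})}\le\frac1{\alpha(1-\alpha)^T}\le\frac2\alpha$$

relative to the conditional law under $\nu$. Each intermediate state differs from the preceding one in at most one specified spin. By Lemma 3(b), this costs at most another factor $\mathrm{poly}(n)$ in the density. Equation (B1) completes Lemma 3(c). ∎

## References

[1] G. De las Cuevas and T. S. Cubitt, Science **351**, 1180 (2016).

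[2] T. Reinhart and G. De les Coves, arXiv:2610.39731.

[3] N. Yoshioka, Y. Akagi, and H. Katsura, arXiv:1812.05269.

[4] R. H. Swendsen and J.-S. Wang, Phys. Rev. Lett. **58**, 86 (1987).

[5] H. Guo and M. Jerrum, Ann. Appl. Probab. **28**, 1292 (2018).

[6] W. Feng, H. Guo, and J. Wang, arXiv:2205.01985.

[7] O. Redner, J. Machta, and L. F. Chayes, Phys. Rev. E **58**, 2749 (1998).

[8] P. D. Coddington and L. Han, arXiv:cond-mat/9402030.

[9] G. Alfaro Miranda, M. Zheng, P. Charbonneau, A. Coniglio, L. F. Cugliandolo, and M. Tarzia, arXiv:2510.02961.

[10] L. Wang, arXiv:1702.08586.

[11] D. Kandel and E. Domany, Phys. Rev. B **43**, 8539 (1991).

[12] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

[13] B. Simon and R. B. Griffiths, Commun. Math. Phys. **33**, 145 (1973).

[14] L. Tierney, Ann. Appl. Probab. **8**, 1 (1998).

[15] M. Michel, S. C. Kapfer, and W. Krauth, J. Chem. Phys. **140**, 054116 (2014).

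[16] C. H. Bennett, Int. J. Theor. Phys. **21**, 905 (1982).

[17] J. Liu, T. Chen, T. Che, L. Wang, Y. Deng, and P. Zhang, arXiv:2608.24382.

[18] M. E. Fisher, J. Math. Phys. **7**, 1776 (1966).

[19] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[20] M. Jerrum and A. Sinclair, SIAM J. Comput. **18**, 1149 (1989).

[21] L. Wu, Ann. Probab. **34**, 1960 (2006).
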